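\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Beyond $k^*$-Nearest Neighbors: From Local to Pairwise Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted nearest neighbor rules, including the $k^*$-NN rule of Anava and Levy, look only at the distances from the decision point to the data. These authors asked whether the distances among the data points could improve predictions. We show that they can. From the pairwise distances we compute, in polynomial time, signed weights that are nearly optimal for the dataset at hand. On \emph{every} set of $n$ points in $\R^{D_0}$, their root mean squared error over Lipschitz functions is within a factor $O(\min\{D_0,\log n\}^{1/6})$ of the best that any estimator can achieve. For the $\ell_1$ distance, and for every other metric of negative type, the factor is $O((\log n)^{1/3})$. The best dimension-free factor previously known for a linear or an efficient estimator was $O(\sqrt{\log n})$. No weighted average of the labels has a comparable guarantee: on some Euclidean datasets all of them lose a factor of order $\sqrt{\log n/\log\log n}$.
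\end{abstract}

\section{Introduction}
Nearest neighbor and kernel rules predict a label by a weighted average of the observed ones. The $k^*$-NN rule of \citet{AL} chooses these weights separately for each decision point, by minimizing an explicit bound on bias and variance. The bound holds for any finite dataset and any Lipschitz regression function. Their paper ends by observing that the rule, like its classical relatives, discards the distances $d(x_i,x_j)$ among the data points, and by proposing to exploit them.

For a single decision point $x_0$ there is almost nothing to gain. Let $\lambda$ be the optimal value of the $k^*$-NN objective, with Lipschitz constant $1$ and noise level $\sigma$. Its optimality condition reads $\sum_i(\lambda-d(x_i,x_0))_+^2=\sigma^2$. Under Gaussian noise the two cones $\pm(\lambda-d(\cdot,x_0))_+$ therefore cannot be told apart reliably, and every estimator errs by $\Omega(\lambda)$ on one of them. However, the cones at different decision points need not fit together into one Lipschitz function. Whether they do is decided by the pairwise distances. These distances may thus matter as soon as the error is averaged over decision points, as it is in any test of a predictor.

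The natural benchmark is then the minimax risk $R^*$ of the given dataset. General results on estimation over polytopes provide linear rules whose root mean squared error is $O(\sqrt{\log n})\,R^*$. Their analysis replaces a random Lipschitz function by a Gaussian process with the same covariance, and pays $\sqrt{\log n}$ for a union bound over all pairs of points.

We reduce the exponent from $1/2$ to $1/6$ for Euclidean data, and to $1/3$ for $\ell_1$ data, with a polynomial-time algorithm. Nothing is assumed about the position of the points. We also show that rules with nonnegative weights cannot go below the exponent $1/2$, whatever metric or bandwidth they use.

The improvement comes from a geometric fact: a Gaussian combination of Lipschitz functions on $n$ Euclidean points is close to a function with Lipschitz constant $O((\log n)^{1/6})$. To prove it we smooth each function twice. The first smoothing bounds its Hessian, at a cost that does not depend on the dimension. The second is a Gaussian convolution, after which the Hessians throughout a small ball are reweighted averages of one common family of matrices. A moment bound for this family then replaces the union bound. All of this structure can be expressed by semidefinite constraints, which is what makes the rule computable.

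Section~\ref{sec:def} describes the setting and our relaxed objective. Section~\ref{sec:alg} proves the main theorem and gives the algorithm. Section~\ref{sec:base} contains the lower bound for weighted averages, and Section~\ref{sec:conc} lists what remains open.

\subsection{Related Work}
Choosing linear weights to minimize a worst-case bias plus a variance goes back to \citet{SY}. \citet{Don} showed that such weights are minimax up to a small constant for a single linear functional, such as $f(x_0)$, over any convex class. The cone argument above is an instance of his theory. Rates for nearest neighbor regression in metric spaces are usually stated in terms of an intrinsic dimension or the mass of balls \citep{Kpo,GPWW}. The estimator of \citet{GKK} does use pairwise Lipschitz constraints, and its guarantee depends on the doubling dimension. These bounds do not compare a rule with the optimum of each dataset by a dimension-free factor.

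Estimating all the values $f(x_i)$ together is a Gaussian sequence problem with a convex constraint. \citet{Ney1} determined its minimax risk up to constants, with an estimator that is not efficient in general. Linear estimators are optimal up to a constant over orthosymmetric, quadratically convex sets \citep{DLM}, but Lipschitz balls are not of this form. \citet{JZ} proved that over a symmetric polytope defined by $N$ hyperplanes the best projection estimator loses a factor $O(\log N)$ in mean squared error. Lipschitz functions, for which $N\le n^2$, were their motivating example. \citet{JN1,JN2} obtain efficient linear estimators with logarithmic losses by semidefinite relaxation, and \citet{Ney2} treats further convex bodies. To our knowledge, no dimension-free factor better than $\sqrt{\log n}$ in root mean squared error was known for our problem. For Gaussian and certain other log-concave designs, \citet{BK} show that polynomial regression is minimax at sample sizes where nearest neighbors fail. Our example in Section~\ref{sec:base} rests on the same phenomenon.

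Several of our tools are borrowed. The plan of relaxing to second moments and turning the optimal covariance into a Gaussian prior follows \citet{DLM} and \citet{JN1,JN2}, and the last of these also uses the matrix Khintchine inequality. The first smoothing is a form of Lasry--Lions regularization and of Ilmanen's insertion lemma \citep{LL,Ber}, which we prove by the convex envelope method of \citet{ALM}. Bounding a supremum by a Gaussian change of measure is the PAC-Bayesian technique \citep{AC,Zhi}.

\section{Problem Definition}\label{sec:def}
Let $x_1,\dots,x_n$ be $n\ge2$ distinct points of a metric space, and write $d_{ij}=d(x_i,x_j)$. The labels are $y_i=f(x_i)+\epsilon_i$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive universal constants. We make three assumptions.
\begin{enumerate}
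\item[(1)] \textbf{$f$ is Lipschitz.} After absorbing the known Lipschitz constant into $d$, the vector $\theta=(f(x_i))_{i\le n}$ lies in
\[
K=\{\theta\in\R^n:\ |\theta_i-\theta_j|\le d_{ij}\text{ for all }i,j\}.
\]
\item[(2)] \textbf{The noise is Gaussian.} The $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ known. This assumption only fixes the benchmark. Our rule is linear, so its error bound persists under any uncorrelated centered noise of variance at most $\sigma^2$.
\item[(3)] \textbf{$d$ is a power of a Euclidean distance.} For some $\beta\in(0,2]$ there are $z_1,\dots,z_n\in\R^{D_0}$ with $d_{ij}=\|z_i-z_j\|^\beta$. Euclidean data have $\beta=1$. The metrics that admit $\beta=2$ are those of \emph{negative type}.
\end{enumerate}
Each point serves in turn as the decision point. An estimator knows all the points, and predicts $\theta_i$ by some $\hat\theta_i$ that uses only the labels $y_j$, $j\ne i$. It may be randomized. Its risk, and the minimax risk of the dataset, are
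\[
R(\hat\theta)=\sup_{\theta\in K}\Big(\frac1n\sum_{i=1}^n\E(\hat\theta_i-\theta_i)^2\Big)^{1/2},
\qquad R^*=\inf_{\hat\theta}R(\hat\theta).
\]
The infimum is over all estimators, with no restriction of linearity or running time.

Our estimator has the form $\hat\theta=Ay$, and we denote its risk by $R(A)$. The weight matrix lies in
\[
\cA=\{A\in\R^{n\times n}:\ A\one=\one,\ A_{ii}=0\text{ for all }i\},
\]
and may have negative entries. The best such matrix solves
\[
\min_{A\in\cA}\ \sigma^2\|A\|_F^2+\max_{\theta\in K}\|(A-I)\theta\|^2\qquad\mathbf{(P1)}.
\]
The first term is the variance and the second is the squared bias. The $k^*$-NN rule bounds the bias one row at a time, and this is where it loses the pairwise geometry. We keep the rows together and relax the maximum instead.

\paragraph{Scales.} By the Johnson--Lindenstrauss lemma (Appendix~\ref{app:std}) we may replace the $z_i$ by points of $\R^D$, with $D\le\min\{D_0,C\log n\}$, such that
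\begin{equation}\label{eq:JL}
d_{ij}\le\|z_i-z_j\|^\beta\le4d_{ij}.
\end{equation}
From now on $z_i$ denotes these points. Put
\[
\kappa=4D^{\beta/6},\qquad q=2\lceil D^{2/3}\rceil,\qquad q'=\frac q{q-1},\qquad m=\lceil n^5e^{3q}\rceil .
\]
For $\delta>0$, call an ordered pair $i\neq j$ \emph{$\delta$-close} if $\kappa d_{ij}\le\delta$. By \eqref{eq:JL}, such a pair satisfies
\begin{equation}\label{eq:v}
\|v_{ij}^\delta\|\le D^{-1/6},\qquad\text{where } v_{ij}^\delta=(z_j-z_i)/\delta^{1/\beta}.
\end{equation}
Let $\cD=\{\kappa d_{ij}:i<j\}$. A \emph{triple} $(\delta,i,j)$ consists of a scale $\delta\in\cD$ and a $\delta$-close pair. There are at most $n^4/2$ triples.

\paragraph{A quadrature rule.} Let $t$ have density $2(1-t)$ on $[0,1]$, and let $\zeta\sim N(0,I_D)$ be independent of $t$. For $v\in\R^D$ define the likelihood ratio
\[
w_v(t,\zeta)=\exp\big(t\sqrt D\langle v,\zeta\rangle-t^2D\|v\|^2/2\big).
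\]
A sample $(t_a,\zeta_a)_{a\le m}$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac1m\sum_{a=1}^m w_v(t_a,\zeta_a)^{q'}\le4\qquad\text{for every triple, with }v=v^\delta_{ij}.
\end{equation}
We will see that an i.i.d.\ sample is admissible with probability at least $1/2$. Fix an admissible sample.

\paragraph{The relaxation.} Let $W$ be a vector that lists some $\theta\in\R^n$ with $\sum_i\theta_i=0$ and, for each $\delta\in\cD$ and $i\le n$, a number $u_i^\delta$, a vector $b_i^\delta\in\R^D$ and symmetric $D\times D$ matrices $H^\delta_{i1},\dots,H^\delta_{im}$. These stand for the value, the gradient and some nearby Hessians of a smoothed copy of $f/\delta$. For each triple, with $v=v_{ij}^\delta$, define the Taylor residual
\begin{equation}\label{eq:res}
e_{ij}^\delta=u_j^\delta-u_i^\delta-\langle b_i^\delta,v\rangle-\frac1{2m}\sum_{a=1}^m w_v(t_a,\zeta_a)\,v^\top H_{ia}^\delta v ,
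\end{equation}
which is linear in $W$. A \emph{random} vector $W$ is \emph{feasible} if, for all the indices involved,
\begin{gather}
\E(\theta_i-\theta_j)^2\le d_{ij}^2,\tag{F1}\\
\E(\theta_i/\delta-u_i^\delta)^2\le9,\qquad \E\|b_i^\delta\|^2\le49,\qquad \E\big[(H_{ia}^\delta)^2\big]\preceq16I,\tag{F2}\\
\E(e_{ij}^\delta)^2\le1/n.\tag{F3}
\end{gather}
These are semidefinite constraints on the matrix $\E WW^\top$. They define a compact convex set of such matrices, and they remain valid when the matrix decreases in the semidefinite order. Our relaxed objective is
\[
\min_{A\in\cA}\ \sigma^2\|A\|_F^2+\max_{W\text{ feasible}}\E\|(A-I)\theta\|^2\qquad\mathbf{(P2)},
\]
and we denote its optimal value by $V$.

Constraint (F1) alone is the standard relaxation. For $\beta=1$ it admits the linear function $z\mapsto\langle\xi,z\rangle$ with a standard Gaussian $\xi$, whose slope is about the square root of the dimension. The other constraints are there to exclude such functions.

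\section{Algorithm and Analysis}\label{sec:alg}
Our main theorem states that the weights obtained from $\mathbf{(P2)}$ are nearly optimal on every dataset.

\begin{theorem}\label{thm:main}
Under assumptions (1)--(3), Algorithm~\ref{alg} computes from $(d_{ij})$, $\beta$ and $\sigma$, in randomized polynomial time, a matrix $A\in\cA$ such that
\[
R(A)\le C\min\{D_0,\log n\}^{\beta/6}\,R^*.
\]
\end{theorem}

By Jensen's inequality, the mean of the random matrix $A$ has no larger risk. This gives the following corollary.

\begin{corollary}\label{cor}
Every set of $n$ points in $\R^{D_0}$ admits a deterministic linear estimator with risk at most $C\min\{D_0,\log n\}^{1/6}R^*$. Every $n$-point metric of negative type admits one with risk at most $C(\log n)^{1/3}R^*$.
\end{corollary}

The proof rests on three lemmas. The first bounds the variation of a feasible Gaussian vector over close pairs, with no dependence on the number of such pairs.

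\begin{lemma}\label{lem:osc}
Let $W$ be a feasible centered Gaussian vector. For every $\delta>0$ there are random variables $\Omega_1^\delta,\dots,\Omega_n^\delta\ge0$ with $\E(\Omega_i^\delta)^2\le35^2$ such that
\[
|\theta_i-\theta_j|\le\delta\,(\Omega_i^\delta+\Omega_j^\delta)\qquad\text{for all $\delta$-close pairs }i,j.
\]
\end{lemma}

\begin{proof}
If no pair is $\delta$-close, take $\Omega_i^\delta=0$. Otherwise we may decrease $\delta$ to the largest element of $\cD$ not exceeding it, since this leaves the close pairs unchanged. So assume $\delta\in\cD$, and drop the superscript. Put
\[
M_i=\Big(\frac1m\sum_{a=1}^m\|H_{ia}\|_{\op}^q\Big)^{1/q}.
\]
For a close pair, H\"older's inequality together with \eqref{eq:v} and \eqref{eq:adm} gives
\[
\Big|\frac1{2m}\sum_a w_v(t_a,\zeta_a)\,v^\top H_{ia}v\Big|\le\frac{\|v\|^2}2\cdot4^{1/q'}M_i\le2D^{-1/3}M_i .
\]
The right-hand side does not depend on $j$. Define
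\[
\Omega_i=|\theta_i/\delta-u_i|+\|b_i\|+2D^{-1/3}M_i+\Big(\sum_{j\text{ close to }i}e_{ij}^2\Big)^{1/2}.
\]
By \eqref{eq:res}, the last three terms bound $|u_j-u_i|$ for every $j$ close to $i$. Hence $|\theta_i-\theta_j|\le\delta(\Omega_i+\Omega_j)$.

Each $H_{ia}$ is a centered Gaussian symmetric matrix, and $q$ is even. The matrix Khintchine inequality (Appendix~\ref{app:std}) and (F2) give
\[
\E\|H_{ia}\|_{\op}^q\le\E\tr H_{ia}^q\le q^{q/2}\,4^qD .
\]
Since $2D^{2/3}\le q\le4D^{2/3}$, we have $D^{1/q}\le e^{3/(4e)}<3/2$ and $\sqrt q\le2D^{1/3}$. Therefore
\[
(\E M_i^2)^{1/2}\le(\E M_i^q)^{1/q}\le12D^{1/3}.
\]
With (F2) and (F3) this yields $(\E\Omega_i^2)^{1/2}\le3+7+24+1=35$.
\end{proof}

The second lemma rounds such a vector to a Lipschitz one. The variances of the coordinates may be very unequal, so each point is treated at its own scale.

\begin{lemma}\label{lem:round}
Let $W$ be a feasible centered Gaussian vector, and let $\Lambda=48\kappa/\eta$ with $\eta=1/40000$. Then
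\[
\E\dist(\theta,\Lambda K)^2\le\tfrac14\E\|\theta\|^2 .
\]
\end{lemma}

\begin{proof}
Let $s_i=(\E\theta_i^2)^{1/2}$. By (F1), $|s_i-s_j|\le d_{ij}$. When $s_i>0$, let $\delta_i$ be the largest integer power of $2$ not exceeding $\eta s_i$. Call $i$ \emph{good} if
\[
|\theta_i|\le12s_i,\qquad\Omega_i^{\delta_i}\le5000,\qquad\Omega_i^{2\delta_i}\le5000 .
\]
When $s_i=0$ we have $\theta_i=0$ almost surely, and we call $i$ good as well. We claim that
\begin{equation}\label{eq:good}
|\theta_i-\theta_j|\le\Lambda d_{ij}+(s_i+s_j)/4\qquad\text{for all good }i,j.
\end{equation}
We may assume that $i\ne j$, $s_i\ge s_j$ and $s_i>0$. If the pair is not $\delta_i$-close, then $\kappa d_{ij}>\eta s_i/2$, and so $|\theta_i-\theta_j|\le24s_i\le\Lambda d_{ij}$. If it is $\delta_i$-close, then $s_j\ge s_i-\delta_i/\kappa\ge s_i/2$, and so $\delta_i\in\{\delta_j,2\delta_j\}$. Lemma~\ref{lem:osc} at scale $\delta_i$ then gives $|\theta_i-\theta_j|\le10^4\delta_i\le s_i/4$. This proves \eqref{eq:good}.

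Set
\[
h'_i=\min_{j\text{ good}}\big(\theta_j+s_j/4+\Lambda d_{ij}\big),
\]
or $h'=0$ if no index is good. Then $h'\in\Lambda K$, and \eqref{eq:good} shows that $|h_i'-\theta_i|\le s_i/4$ for good $i$. Let $h_i$ be $h_i'$ clipped to $[-12s_i,12s_i]$. The set $\Lambda K$ contains $\pm12s$ and is closed under coordinatewise maxima and minima, so $h\in\Lambda K$.

Clipping does not increase the error at a good index. If $|\theta_i|>12s_i$, the error is at most $2|\theta_i|$. In the remaining case the error is at most $24s_i$, and one of the two bounds on $\Omega_i$ fails. Using $\E\theta_i^4=3s_i^4$ and Markov's inequality, we obtain
\[
\E(h_i-\theta_i)^2\le s_i^2\Big(\frac1{16}+\frac{4\cdot3}{12^2}+24^2\cdot\frac{2\cdot35^2}{5000^2}\Big)\le\frac{s_i^2}4 .
\]
Summing over $i$ proves the lemma.
\end{proof}

The third lemma converts this approximation into a lower bound for all estimators. It is proved in Appendix~\ref{app:bayes}.

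\begin{lemma}\label{lem:bayes}
Let $G\sim N(0,\Gamma)$ in $\R^n$ with $\Gamma\preceq\sigma^2I$, and let $\Lambda\ge1$. If $\E\dist(G,\Lambda K)^2\le\frac14\tr\Gamma$, then
\[
\tr\Gamma\le8\Lambda^2\,n(R^*)^2 .
\]
This holds even if the estimators in the definition of $R^*$ may use all $n$ labels.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:alg} below, it is enough to show that
\begin{equation}\label{eq:goal}
V\le C\kappa^2\,n(R^*)^2\qquad\text{for every admissible sample.}
\end{equation}
The quantity $\sigma^2\|A\|_F^2+\E\|(A-I)\theta\|^2$ is continuous, convex in $A$, and affine in $\E WW^\top$, which ranges over a compact convex set. By the minimax theorem \citep{Sion} we may therefore choose $A$ after $W$. Fix a feasible $W$. Only its second moments matter, so we take it to be centered Gaussian. Let $\Sigma$ be the covariance of $\theta$, and note that $\Sigma\one=0$.

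\textbf{Step 1: the Bayes weights.} Let $Y=\theta+\sigma Z$ with an independent standard Gaussian $Z$. Then $\E[\theta\mid Y]=A_0Y$ for $A_0=\Sigma(\Sigma+\sigma^2I)^{-1}$. The residual $\theta-A_0Y$ has covariance $\Gamma=\sigma^2A_0\preceq\sigma^2I$, and
\[
\sigma^2\|A_0\|_F^2+\E\|(A_0-I)\theta\|^2=\tr\Gamma .
\]
The vector $W-\E[W\mid Y]$ is centered Gaussian, and its covariance is dominated by that of $W$. It is therefore feasible, and its $\theta$-part is the residual above. Applying Lemmas~\ref{lem:round} and~\ref{lem:bayes} to it gives $\tr\Gamma\le8\Lambda^2n(R^*)^2$.

\textbf{Step 2: moving into $\cA$.} Let $A_1=A_0+\one\one^\top/n$. Then $A_1\one=\one$, $A_1\theta=A_0\theta$ and $\|A_1\|_F^2=\|A_0\|_F^2+1$. Also $0\preceq A_1\preceq I$, so the diagonal entries of $A_1$ lie in $[0,1]$.

Let $x_{j(i)}$ be a nearest neighbor of $x_i$, at distance $\rho_i$. Form $A\in\cA$ by adding each entry $(A_1)_{ii}$ to position $(i,j(i))$ and then zeroing the diagonal. This at most doubles the squared Frobenius norm. It changes the $i$th coordinate of $A_1\theta$ by at most $|\theta_i-\theta_{j(i)}|$. Hence, by (F1),
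\begin{equation}\label{eq:move}
\sigma^2\|A\|_F^2+\E\|(A-I)\theta\|^2\le2\Big(\sigma^2\|A_1\|_F^2+\E\|(A_1-I)\theta\|^2+\sum_i\rho_i^2\Big).
\end{equation}
The right-hand side equals $2(\tr\Gamma+\sigma^2+\sum_i\rho_i^2)$.

\textbf{Step 3: the remaining terms.} The set $K$ contains all constant vectors, and the minimax squared error for a normal mean from $n$ observations is $\sigma^2/n$. Thus $\sigma^2\le n(R^*)^2$. The set $K$ also contains every vector $(\pm\rho_i/2)_{i\le n}$. If the signs are uniform and independent, then the $i$th sign is independent of $\hat\theta_i$. Thus $\sum_i\rho_i^2\le4n(R^*)^2$.

Altogether $V\le(16\Lambda^2+10)\,n(R^*)^2$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Computing the Weights Efficiently}
We have shown that the value of $\mathbf{(P2)}$ is small. It remains to show that this value controls the true risk, and that the program can be solved. The procedure appears in Algorithm~\ref{alg}.

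\begin{algorithm}[t]
\caption{Weights from pairwise distances}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: distances $(d_{ij})$, exponent $\beta$, noise level $\sigma$
\STATE Embed: recover Euclidean points from the distances $d_{ij}^{1/\beta}$, and reduce their dimension so that \eqref{eq:JL} holds
\REPEAT
\STATE Draw: $m$ independent copies $(t_a,\zeta_a)$ of $(t,\zeta)$
\UNTIL{the sample is admissible}
\STATE Solve: find $A\in\cA$ whose objective in $\mathbf{(P2)}$ is at most $2V$
\STATE \textbf{Return}: $A$; the prediction at $x_i$ is $\sum_{j\ne i}A_{ij}y_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
The output of Algorithm~\ref{alg} satisfies $nR(A)^2\le4\bar V$, where $\bar V$ is the supremum of $V$ over admissible samples and embeddings. The expected number of arithmetic operations is polynomial in $n$ and in the logarithm of the ratio between the largest and the smallest of the numbers $\sigma$ and $d_{ij}$, $i\ne j$.
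\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We condition on the embedding, and check in turn that the sampling loop stops, that every Lipschitz function is feasible after a mild rescaling, and that the risk and time bounds follow.

\textbf{Admissibility.} For a triple, \eqref{eq:v} gives $D\|v\|^2\le q/2$. So for every $\gamma\ge1$,
\begin{equation}\label{eq:mom}
\E w_v^\gamma=\E\exp\big(\gamma(\gamma-1)t^2D\|v\|^2/2\big)\le\exp\big(\gamma(\gamma-1)q/4\big).
\end{equation}
Since $q'\le2$ and $(q'-1)q=q'$, this gives $\E w_v^{q'}\le e$ and $\E w_v^{2q'}\le e^{3q}$. By Chebyshev's inequality, \eqref{eq:adm} fails for a given triple with probability at most $e^{3q}/m\le n^{-5}$. An i.i.d.\ sample is therefore admissible with probability at least $1/2$.

\textbf{Feasibility.} The first smoothing is provided by the following lemma, whose proof is in Appendix~\ref{app:smooth}.

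\begin{lemma}\label{lem:smooth}
Let $p_i\in\R^D$ and $\phi_i\in\R$, $i\le n$, satisfy $|\phi_i-\phi_j|\le1+\|p_i-p_j\|^2$. Then there is a differentiable $g:\R^D\to\R$ with a $4$-Lipschitz gradient such that
\[
|g(x)-\phi_i|\le\tfrac12+2\|x-p_i\|^2\qquad\text{for all $x$ and $i$}.
\]
\end{lemma}

Fix $\theta\in K$. Since $A\one=\one$, we may assume that $\sum_i\theta_i=0$. For each $\delta\in\cD$, put $p_i=z_i/\delta^{1/\beta}$ and $\phi_i=\theta_i/\delta$. By \eqref{eq:JL} and $\beta\le2$,
\[
|\phi_i-\phi_j|\le\|p_i-p_j\|^\beta\le1+\|p_i-p_j\|^2 .
\]
Take $g$ from the lemma. Its Hessian exists almost everywhere and has operator norm at most $4$. The second smoothing is $u(x)=\E\,g(x+\zeta/\sqrt D)$. This function is smooth and satisfies
\[
\|\nabla^2u\|_{\op}\le4,\qquad|u(x)-\phi_i|\le\tfrac52+2\|x-p_i\|^2 .
\]
For every unit vector $\omega$ it follows that
\[
2\langle\nabla u(p_i),\omega\rangle-4\le u(p_i+\omega)-u(p_i-\omega)\le9,
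\]
so $\|\nabla u(p_i)\|\le7$. Define
\[
u_i^\delta=u(p_i),\qquad b_i^\delta=\nabla u(p_i),\qquad H_{ia}^\delta=\nabla^2g(p_i+\zeta_a/\sqrt D).
\]
For almost every sample, these values and $\theta$ form a deterministic vector $W_\theta$ that satisfies (F1) and (F2).

Now consider a triple, so that $v=p_j-p_i$. Taylor's formula, followed by a shift of the Gaussian variable, gives
\begin{align*}
u(p_j)-u(p_i)-\langle\nabla u(p_i),v\rangle
&=\tfrac12\,\E\big[v^\top\nabla^2g(p_i+tv+\zeta/\sqrt D)\,v\big]\\
&=\tfrac12\,\E\big[w_v(t,\zeta)\,v^\top\nabla^2g(p_i+\zeta/\sqrt D)\,v\big].
\end{align*}
Thus $e_{ij}^\delta$ is the error of a Monte Carlo average of $m$ terms. By \eqref{eq:mom} with $\gamma=2$, its second moment over an i.i.d.\ sample is at most $4e^{q/2}/m$. Let
\[
\tau_\theta=n\sum_{\text{triples}}(e_{ij}^\delta)^2 .
\]
Its mean is at most $2n^5e^{q/2}/m\le1/2$. Conditioning on admissibility at most doubles the mean, so
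\begin{equation}\label{eq:tau}
\E[\tau_\theta\mid\text{admissible}]\le1 .
\end{equation}
By the definition of $\tau_\theta$, the vector $W_\theta/\sqrt{1+\tau_\theta}$ also satisfies (F3), and is feasible.

\textbf{Risk.} The objective of the returned matrix is at most $2\bar V$. Testing it against the feasible vector just constructed gives
\[
\sigma^2\|A\|_F^2+\|(A-I)\theta\|^2\le2\bar V(1+\tau_\theta).
\]
The left-hand side is $\E\|Ay-\theta\|^2$ given the sample. Averaging over the sample with \eqref{eq:tau}, and then taking the supremum over $\theta$, yields $nR(A)^2\le4\bar V$.

\paragraph{Running time:} Euclidean points are recovered from their distances by factoring a Gram matrix. A random projection is repeated until it satisfies \eqref{eq:JL}. As $D=O(\log n)$, we have $q=O((\log n)^{2/3})$ and $m=n^{5+o(1)}$, so $W$ has polynomially many coordinates.

The inner maximum in $\mathbf{(P2)}$ is a semidefinite program in $\E WW^\top$. Its feasible set is bounded, and a small multiple of the identity is strictly feasible. Since \eqref{eq:adm} gives $w_v(t_a,\zeta_a)\le4m$, the sizes involved are polynomial in $n$ and in the ratio from the statement. The outer problem is convex. Comparison with the $1$-NN weights shows that its minimizer satisfies $\|A\|_F^2\le n(1+\max d_{ij}^2/\sigma^2)$. Finally, $A\one=\one$ implies $V\ge\sigma^2$, so an additive accuracy of $\sigma^2$ suffices. The ellipsoid method \citep{GLS} reaches this accuracy within the stated time.
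\end{proof}

\subsection{Special Cases}
\paragraph{Common distances:} The Euclidean distance, and the distance induced by any positive definite kernel, have $\beta=1$. By a theorem of \citet{Sch}, the $\ell_p$ distance with $1\le p\le2$ satisfies assumption (3) with $\beta=2/p$. Its factor is thus $O((\log n)^{1/(3p)})$, and the case $p=1$ includes Hamming and tree metrics. H\"older functions of exponent $\beta<1$ on Euclidean data are covered as well.

\paragraph{A new decision point:} Suppose that $f$ is fixed, and that the decision point and $n-1$ labeled points are i.i.d.\ from an unknown atomless distribution. Run Algorithm~\ref{alg} on all $n$ points in random order. By exchangeability, the mean squared error at the decision point is at most $C\kappa^2\,\E(R^*)^2$, where the expectation is over the point set.

\paragraph{Denoising:} In the setting of \citet{JZ}, the estimate $\hat\theta_i$ may also use $y_i$. Drop the condition $A_{ii}=0$, and use $A_1$ in Step 2 above. The term $\sum_i\rho_i^2$ disappears, and the other two lower bounds allow the use of all labels. Theorem~\ref{thm:main} therefore holds in this setting too. For Euclidean data it replaces their factor $\log n$ in mean squared error by $(\log n)^{1/3}$.

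\paragraph{Gaussian sums of Lipschitz functions:} Let $\theta^1,\dots,\theta^k\in K$ have coordinate sum zero. Let $G=\sum_l a_l\xi_l\theta^l$, where $\sum_la_l^2\le1$ and the $\xi_l$ are independent standard Gaussians. By \eqref{eq:tau}, some admissible sample has $\sum_la_l^2\tau_{\theta^l}\le1$. For that sample $\sum_la_l\xi_lW_{\theta^l}$ is feasible, and Lemma~\ref{lem:round} gives
\[
\E\dist(G,\Lambda K)^2\le\tfrac14\E\|G\|^2,\qquad\Lambda\le C\min\{D_0,\log n\}^{\beta/6}.
\]
This is the geometric fact announced in the introduction.

\section{Comparison with Weighted Averages}\label{sec:base}
\subsection{Baselines}
A \emph{weighted average} is an estimator $Ay$ in which $A\in\cA$ has nonnegative entries and does not depend on the labels. The weights may be random, and may depend on the points in any way. This class contains $k$-NN, Nadaraya--Watson with a nonnegative kernel, and $k^*$-NN, for every choice of metric and parameters made without the labels.

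\subsection{A Separating Dataset}
For an integer $\ell\ge100$, take the product of $\ell$ regular $\ell$-gons,
\[
\big\{(e^{2\pi \mathrm{i}a_1/\ell},\dots,e^{2\pi \mathrm{i}a_\ell/\ell}):\ a\in\mathbb Z^\ell\big\}\subset\mathbb C^\ell=\R^{2\ell},
\]
with the Euclidean distance. It has $n=\ell^\ell$ points and $D_0=2\ell$. Set $\sigma^2=n/(\ell\,5^\ell)$.

\begin{theorem}\label{thm:sep}
On this dataset $(R^*)^2\le40/\ell$, while every weighted average has $R(A)\ge c$. In particular, every weighted average loses a factor $\Omega(\sqrt{D_0})=\Omega(\sqrt{\log n/\log\log n})$.
\end{theorem}

\begin{proof}
\textbf{The minimax risk.} Extend $f$ to a $1$-Lipschitz function on $\R^{2\ell}$, and put $F(\varphi)=f(e^{\mathrm{i}\varphi_1},\dots,e^{\mathrm{i}\varphi_\ell})$. This function is periodic and $1$-Lipschitz, so $\sum_{\nu\in\mathbb Z^\ell}\|\nu\|^2|\hat F(\nu)|^2\le1$. In $L^2$ of the uniform probability measure, $F$ is therefore within $\ell^{-1/2}$ of a trigonometric polynomial with frequencies $\|\nu\|^2\le\ell$. The number of these frequencies is at most $e^\ell(\sum_{k\in\mathbb Z}e^{-k^2})^\ell\le5^\ell$.

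Average both functions over the cube of side $2\pi/\ell$ centered at each grid point. Averaging does not increase their root mean squared distance, and the average of $F$ is within $\pi/\sqrt\ell$ of its value at the center. Hence there is a fixed subspace of $\R^n$, of dimension at most $5^\ell$, that lies within $(1+\pi)\sqrt{n/\ell}$ of every $\theta\in K$.

Let $A_1$ be the orthogonal projection onto this subspace, and move its diagonal to nearest neighbors as before. Here $\rho_i\le2\pi/\ell$, so the computation in \eqref{eq:move} gives
\[
(R^*)^2\le2\Big(\frac1\ell+\frac{(1+\pi)^2}\ell+\frac{4\pi^2}{\ell^2}\Big)\le\frac{40}\ell .
\]

\textbf{Weighted averages.} Let $\alpha$ be the $i$th row of $A$. The $2\ell$ coordinate functions are $1$-Lipschitz. Averaged over them, the mean squared error at $x_i$ equals
\begin{equation}\label{eq:row}
\sigma^2\|\alpha\|^2+\frac1{2\ell}\Big\|x_i-\sum_j\alpha_jx_j\Big\|^2 .
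\end{equation}
It suffices to bound \eqref{eq:row} below by a constant. Call $x_j$ \emph{near} if $\|x_i-x_j\|^2\le\ell/400$. We have $|e^{2\pi\mathrm{i}k/\ell}-1|^2\ge16k^2/\ell^2$ for $|k|\le\ell/2$. By Markov's inequality applied to $\exp(-400\|x_i-x_j\|^2)$, the fraction of near points is at most
\[
e^\ell\Big(\frac1\ell\sum_{k\in\mathbb Z}e^{-6400k^2/\ell^2}\Big)^\ell\le e^\ell\Big(\frac1\ell+\frac{\sqrt\pi}{80}\Big)^\ell\le10^{-\ell}.
\]
If the near points carry at least half of the weight, then $\|\alpha\|^2\ge10^\ell/(4n)$. The first term of \eqref{eq:row} is then at least $2^\ell/(4\ell)\ge1$. Otherwise, since all the points have norm $\sqrt\ell$ and the weights are nonnegative,
\[
\sqrt\ell\,\Big\|x_i-\sum_j\alpha_jx_j\Big\|\ge\sum_j\alpha_j\langle x_i,x_i-x_j\rangle=\frac12\sum_j\alpha_j\|x_i-x_j\|^2\ge\frac\ell{1600}.
\]
The second term of \eqref{eq:row} is then at least $1/(2\cdot1600^2)$.
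\end{proof}

\subsection{Discussion}
Along this sequence of datasets the risk of every weighted average stays bounded away from zero. By Theorem~\ref{thm:main}, the risk of Algorithm~\ref{alg} is $O(\ell^{-1/3})$ and tends to zero. Finite Euclidean metrics embed isometrically in $\ell_1$, so the same lower bound applies to $\ell_1$ data. A guarantee like that of Theorem~\ref{thm:main} thus cannot be obtained by using the pairwise distances merely to select a better metric or better neighbors. Weights that do not depend on the labels must be allowed to be negative.

\section{Conclusions and Future Directions}\label{sec:conc}
Pairwise distances yield, in polynomial time, a predictor that is within $O((\log n)^{1/6})$ of the optimum on every Euclidean dataset. This improves on the general theory of linear estimation and is out of reach for weighted averages. The result concerns orders of growth. Our constants and the degree of our running time are large, and a practical version of $\mathbf{(P2)}$ remains to be found.

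We do not know whether the exponent $1/6$ is optimal, either for linear or for efficient estimators. It arises in Lemma~\ref{lem:osc}. A step of length $r$ has a second-order term of size $r^2$, the change of measure costs a factor $r\sqrt D$, and their product stays bounded up to $r=D^{-1/6}$. It is also open whether $\sqrt{\log n}$ can be improved for arbitrary metrics, and whether Theorem~\ref{thm:main} extends to decision points that are distributed differently from the data.

\appendix
\section{Two Standard Results}\label{app:std}
\begin{theorem*}[Matrix Khintchine inequality; \citealp{LP,Tro}]
Let $H$ be a random symmetric matrix whose entries are jointly Gaussian and centered. For every even integer $q\ge2$,
\[
\E\tr H^q\le(q-1)^{q/2}\,\tr\big((\E H^2)^{q/2}\big).
\]
\end{theorem*}

\begin{theorem*}[\citealp{JL}]
For any $n\ge2$ points $z_i$ of a Euclidean space, a suitably scaled random projection $\Pi$ to at most $C\log n$ dimensions satisfies, with probability at least $1/2$,
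\[
\|z_i-z_j\|\le\|\Pi z_i-\Pi z_j\|\le2\|z_i-z_j\|\qquad\text{for all }i,j.
\]
\end{theorem*}

\section{Proof of Lemma~\ref{lem:bayes}}\label{app:bayes}
\begin{proof}
We use the integration by parts behind the van Trees inequality \citep{GL}. Write $T=\tr\Gamma$, which we may assume is positive, and $G=\Gamma^{1/2}\xi$ with a standard Gaussian $\xi$. Let $P$ be the nearest point projection onto the closed convex set $\Lambda K$, and put
\[
h(\xi)=P(\Gamma^{1/2}\xi)/\Lambda\in K .
\]
By the hypothesis and the Cauchy--Schwarz inequality,
\[
\E\langle h(\xi),G\rangle=\frac{T-\E\langle G-P(G),G\rangle}\Lambda\ge\frac T{2\Lambda}.
\]
The map $P$ is $1$-Lipschitz, $\Gamma\preceq\sigma^2I$ and $\Lambda\ge1$. Hence $h$ is $\sigma$-Lipschitz, and its Jacobian $J$ exists and satisfies $\|J\|_{\op}\le\sigma$ almost everywhere.

Use $\theta=h(\xi)$ as a prior, so that $y=h(\xi)+\sigma Z$ with an independent standard Gaussian $Z$. The joint density $\psi$ of $(\xi,y)$ satisfies
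\[
\nabla_\xi\psi=-\big(\xi-J^\top(y-h(\xi))/\sigma^2\big)\psi .
\]
For each $y$, the function $\psi$ is locally Lipschitz in $\xi$ and is integrable together with its gradient. Thus $\int\nabla_\xi\psi\,d\xi=0$. In other words, the vector
\[
S=\Gamma^{1/2}\big(\xi-J^\top Z/\sigma\big)
\]
satisfies $\E[S\mid y]=0$. Since $Z$ is centered and independent of $\xi$, we also have
\[
\E\langle h(\xi),S\rangle=\E\langle h(\xi),G\rangle,\qquad
\E\|S\|^2=T+\E\|\Gamma^{1/2}J^\top\|_F^2/\sigma^2\le2T .
\]
For any estimator $\hat\theta$ of finite risk, $\E\langle\hat\theta,S\rangle=0$. Therefore
\[
\frac T{2\Lambda}\le\E\langle h(\xi)-\hat\theta,S\rangle\le\big(\E\|h(\xi)-\hat\theta\|^2\big)^{1/2}\sqrt{2T}\le R(\hat\theta)\sqrt{2nT}.
\]
Squaring and taking the infimum over $\hat\theta$ proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
\begin{proof}
Put $c_j=\phi_j+\frac12+\|p_j\|^2$, and define
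\begin{align*}
L_i(x)&=\phi_i-\tfrac12-2\|x-p_i\|^2+2\|x\|^2,\\
Q_j(x)&=\phi_j+\tfrac12+2\|x-p_j\|^2+2\|x\|^2=4\|x-p_j/2\|^2+c_j .
\end{align*}
Each $L_i$ is affine. The hypothesis, together with $\|p_i-p_j\|^2\le2\|x-p_i\|^2+2\|x-p_j\|^2$, gives $L_i\le Q_j$ for all $i,j$. For a probability vector $\lambda\in\R^n$ write $p_\lambda=\sum_j\lambda_jp_j$, and set
\[
\Phi(x)=\min_\lambda\Big(4\|x-p_\lambda/2\|^2+\sum_j\lambda_jc_j\Big),\qquad g(x)=\Phi(x)-2\|x\|^2 .
\]
Putting all the weight on $i$ shows that $\Phi\le Q_i$. For the lower bound, fix $\lambda$, evaluate $L_i\le Q_j$ at the point $x+(p_j-p_\lambda)/2$, and average over $j$ with weights $\lambda_j$. This gives
\[
L_i(x)\le4\|x-p_\lambda/2\|^2+\sum_j\lambda_jc_j,
\]
so $L_i\le\Phi$. The inequalities $L_i\le\Phi\le Q_i$ are exactly the required bound on $|g(x)-\phi_i|$.

The function $g+2\|x\|^2=\Phi$ is convex, being a partial minimum of a jointly convex function. The function $g-2\|x\|^2=\Phi-4\|x\|^2$ is concave, being a minimum of affine functions of $x$. The distributional Hessian of $g$ therefore lies between $-4I$ and $4I$, which means that $g$ has a $4$-Lipschitz gradient.
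\end{proof}

\end{document}
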